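\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\hat{\widehat}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\bf A Short Proof of the Error Bound for Query-augmented Metric Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of the error bound of Deng, Yuan, Fu and Qu for metric learning from labeled and unlabeled pairs. The bound is false in its printed generality, so we prove a corrected statement and show by examples that each correction is needed. In particular, the labeled pairs are handled by one algebraic identity and Markov's inequality. Furthermore, Gaussian averaging reduces the unlabeled pairs to metrics of rank one, which gives the printed sample size for all positive semidefinite matrices without using VC dimension. We recover the printed exponent when the training error is small relative to the tolerance, and obtain a nearly optimal exponent for small error rates in general. In addition, we show that the companion theorem comparing active and random queries fails as stated.
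\end{abstract}

\section{Introduction}

Learning a metric for clustering requires an expert to mark pairs of instances as similar or dissimilar, and such labels are costly. Unlabeled pairs can lower the cost by ruling out metrics that fit the data poorly. Deng, Yuan, Fu and Qu \cite{DYFQ} quantify this gain in their Theorem 1, the error bound announced in their abstract, which we take as their main theorem.

Bounds of this form go back to \cite{BB}. There, uniform convergence first confines the learner to a compatible subclass, and the double sample argument of \cite{VC} is then applied to that subclass. The second step has been refined many times. For example, \cite{AS} treated nonzero training error through relative deviations, \cite{Cat,SZ} used exponential moments under random exchanges of the two samples, and \cite{LLM} improved the constants by enlarging the second sample. The simplest treatment we know is that of Portier \cite{Por}, who replaces the usual binomial estimate by Jensen's inequality.

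However, these arguments still have several parts. The one in \cite{Por} uses a convexity lemma, a sub-Gaussian estimate and a separate case for zero training error. Another limitation concerns the first step. The argument of \cite{BB} needs a bounded incompatibility function and the VC dimension of an auxiliary class. In \cite{DYFQ} the incompatibility is unbounded, and the metrics have $p(p+1)/2$ parameters, although the claimed sample size is linear in $p$.

In this paper, we keep the two steps of \cite{BB} and give each a direct proof. For the labeled pairs we use a product weight whose expectation over the second sample is known exactly. At zero training error this weight is the one used in \cite{Por}, and unequal weights on the two samples also appear in \cite{SZ}. What we add is the product form and its exact integration, which cover every training error at once and improve the exponent. For the unlabeled pairs we combine the classical Gaussian embedding of $\ell_2$ into $L_1$ with a standard net argument \cite{Ver}.

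We do not prove the theorem exactly as printed, because it is false. Its exponent is too large unless the training error is small. It also needs independent pairs, a consistent estimate of the incompatibility, and some control of the scale of the distances. We work from the arXiv version of \cite{DYFQ} and have not seen its supplement, so our comparisons are with the arguments cited above.

Section 2 fixes notation and recalls the printed statement. Section 3 describes the two devices behind the proof. Section 4 states the corrected theorem and the counterexamples, and Section 5 concludes. The proofs follow in the Supplementary Materials, where Sections S.1--S.3 contain the whole proof of the theorem.

\section{Notation and Background}

Let $\bm x,\bm x'\in\mathbb R^p$ be independent instances from a mixture of $K$ clusters, and let $y$ indicate that they share a cluster. We denote the law of $(\bm x,\bm x',y)$ by $F$, and write $\bm z=\bm x-\bm x'$ and $a=P(y=1\mid\bm x,\bm x')$. For $A\succeq0$, let $\|\bm z\|_A^2=\bm z^\top A\bm z$. The classifier $h_A$ declares a pair similar when $\|\bm z\|_A\le1$, and $\mathcal C$ is the class of all $h_A$. Its misclassification probability is $e(h_A)$, and its misclassification frequency on $n_l$ labeled pairs is $\hat e(h_A)$. This follows the verbal description in \cite{DYFQ}, whose displayed formulas differ in sign and normalization.

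The \textit{incompatibility} of $h_A$ is
\[
e_u(h_A)=E\chi_A,\qquad \chi_A=a\|\bm z\|_A^2-(1-a)\|\bm z\|_A,
\]
and $\hat e_u(h_A)$ is its estimate from $n_u$ unlabeled pairs. Let $\mathcal C_\chi(t)=\{h_A:e_u(h_A)\le t\}$. For $\mathcal H\subset\mathcal C$, let $S_F^{\mathcal H}(m)$ be the expected number of different labelings that $\mathcal H$ gives to $m$ independent pairs. These counts and the events below are built from projections of Borel sets, so they are measurable for the completed law.

Fix $\epsilon,t>0$ and $s\ge0$, and abbreviate
\[
q=s+\epsilon,\qquad S=S_F^{\mathcal C_\chi(t+2\epsilon)}(2n_l).
\]
We call it a \textit{failure} if some $h_A\in\mathcal C$ satisfies
\[
\hat e(h_A)\le s,\qquad \hat e_u(h_A)\le t+\epsilon,\qquad e(h_A)>s+\epsilon .
\]
No failure is possible when $q\ge1$, so we assume $q<1$. Theorem 1 of \cite{DYFQ} asserts that
\begin{equation}\label{printed}
P(\text{failure})\le\delta,\qquad \delta=8S\exp(-\epsilon n_l/2),
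\end{equation}
once $n_u$ has the order $\epsilon^{-2}\{(p+1)\log(1/\epsilon)+\log(2/\delta)\}$.

\section{Methodology}

\subsection{Labeled pairs with a product weight}

Let $b$ and $b'$ be the error indicators of a classifier on a training pair and on a fresh pair. For $u\in[0,1]$ we assign them the weight $(1-ub)(1+ub')$. Exchanging the two pairs at random gives the average weight
\begin{equation}\label{swap}
\tfrac12(1-ub)(1+ub')+\tfrac12(1-ub')(1+ub)=1-u^2bb'\le1 .
\end{equation}
On the other hand, the weight is linear in $b'$, so integrating out the fresh pair replaces $b'$ by the true error. Comparing the two averages leads to the exponent
\[
I(s,\epsilon)=\log\max_{0\le u\le1}(1-u)^s(1+uq),
\]
with $0^0=1$. The maximum is attained at $u=\epsilon/\{q(1+s)\}$, and therefore
\begin{equation}\label{I}
I(s,\epsilon)=(1+s)\log\frac{1+q}{1+s}+s\log\frac sq=\int_s^q\frac{x-s}{x(1+x)}\,dx .
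\end{equation}

\subsection{Unlabeled pairs with Gaussian averaging}

The VC dimension of $\mathcal C$ is at least $p(p+1)/2$, rather than the value $p+1$ used in \cite{DYFQ}. Indeed, for the unit vectors $\bm z=\bm e_i$ and $\bm z=(\bm e_i+\bm e_j)/\sqrt2$, $i<j$, the matrices $\bm z\bm z^\top$ are linearly independent, so small perturbations of $A=\bm I_p$ shatter these differences. Counting parameters therefore cannot give a sample size linear in $p$.

Instead, we take $\bm g\sim\mathcal N(0,A)$ and use
\begin{equation}\label{gauss}
\|\bm z\|_A^2=E_{\bm g}(\bm g^\top\bm z)^2,\qquad \|\bm z\|_A=\sqrt{\pi/2}\;E_{\bm g}|\bm g^\top\bm z| .
\end{equation}
An estimate for all vectors in $\mathbb R^p$ then averages to an estimate for all matrices.

\section{Theory}

In this section, we first state the corrected bound and then show that the corrections cannot be dropped. We work under two conditions.
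\begin{enumerate}
\item[(I)] The labeled pairs are independent draws from $F$, and so are the unlabeled pairs. The estimate $\hat e_u(h_A)$ is the average of $\chi_A$ over the unlabeled pairs.
\item[(II)] We have $E|\bm z|^2<\infty$, and there is $R\ge1$ such that $E\exp(\|\bm z\|_A^2/R^2)\le2$ whenever $e_u(h_A)\le t+2$.
\end{enumerate}
Condition (I) is the sampling model of \cite{BB}. Condition (II) replaces the boundedness assumed there, and concerns only compatible metrics. It holds for Gaussian mixtures with a common covariance, with $R$ depending on $K$, $t$ and the largest Mahalanobis distance between centers, but not on $p$ (Section S.4).

\begin{theorem}\label{main}
Assume (I) and (II), and let $0<\delta<1$. There is a constant $C_R$, depending only on $R$, such that if
\begin{equation}\label{nu}
n_u\ge\frac{C_R}{\epsilon^2}\Big(p\log\frac2\epsilon+\log\frac2\delta\Big),
\end{equation}
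then
\[
P(\mathrm{failure})\le S\exp\{-n_lI(s,\epsilon)\}+\delta/2 .
\]
\end{theorem}

\begin{corollary}\label{cor}
Under (I), (II) and (\ref{nu}), the printed bound (\ref{printed}) holds whenever $I(s,\epsilon)\ge\epsilon/2$, and in particular for all $s\le\epsilon/15$. For every $s$, it holds with $\delta$ replaced by $2S\exp\{-\epsilon^2n_l/(4q)\}$.
\end{corollary}

The exponent $\epsilon^2/(4q)$ is the one supplied by the relative deviation bounds of \cite{AS,Por}, so the shorter proof loses nothing here. Those bounds are also uniform in $s$, which the present theorem does not require. At $s=0$ we have $I=\log(1+\epsilon)$, compared with $\epsilon\log2$ in \cite{Por}.

Next, we turn to the counterexamples. The Kullback--Leibler divergence between Bernoulli laws with means $s$ and $q$ is
\begin{equation}\label{D}
D(s,q)=\int_s^q\frac{x-s}{x(1-x)}\,dx .
\end{equation}

\begin{proposition}\label{sharp}
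The bound (\ref{printed}) fails in each of the following cases.
\begin{enumerate}
\item[(a)] Let $q<1/2$ and $D(s,q)<\epsilon/2$; the latter holds if $s\ge2\epsilon$. Under (I) and (II), there is $F$ for which it fails for all large $n_l$ and every $n_u$.
\item[(b)] If the labeled pairs may share instances, it can fail for every $n_u$, even when $s=0$ and (II) holds.
\item[(c)] Let $s=0$, $\epsilon=1/10$, $t=4$, $n_l=100$ and $p=400$. For every $n_u$, it fails under (I) for some $F$ that satisfies (II) with a large $R$. If $\hat e_u$ is computed from the imputed weights $w_{ij}$ of \cite{DYFQ}, then one such $F$ fails for every $n_u$.
\end{enumerate}
\end{proposition}

By (\ref{I}) and (\ref{D}), we have $\frac{1-q}{1+q}D\le I\le D$. The example in (a) shows that no exponent above $D$ is possible for $q<1/2$, so the exponent in Theorem \ref{main} is asymptotically optimal for small error rates. As $q\to0$ with $s/\epsilon$ fixed, both $I/\epsilon$ and $D/\epsilon$ tend to $1-(s/\epsilon)\log(1+\epsilon/s)$. In this limit, the printed bound changes from true to false at $s/\epsilon\approx0.398$. Part (c) shows that the constant in (\ref{nu}) must depend on the distribution.

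Finally, we consider Theorem 2 of \cite{DYFQ}. There, a partition $\bm l$ of $n$ instances has posterior $\rho(\bm l)\propto f(\bm l)e^{-V(\bm l)}$, where $-2\log f$ is the within-cluster sum of squares and $V$ counts violated constraints. The target $\rho_*$ uses the constraints on all pairs. The \textit{neighborhoods} are the groups of instances whose memberships are already known. The active rule queries the instance that minimizes the expected entropy of the updated posterior, and the random rule queries a uniformly chosen one. That theorem asserts $KL(\rho_*\|\rho_{active})\le KL(\rho_*\|\rho_{random})$ outside an event whose probability, in the following setting, would tend to zero exponentially.

\begin{proposition}\label{active}
Let $p=1$, $A=1$ and $K=2$. Draw $\beta+1$ instances from each of $\mathcal N(1,1)$ and $\mathcal N(-1,1)$, and let the first $\beta$ of each form the two neighborhoods. Then
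\[
\liminf_{\beta\to\infty}P\{KL(\rho_*\|\rho_{active})>KL(\rho_*\|\rho_{random})\}>0 .
\]
\end{proposition}

\section{Discussion}

In this paper, we prove the error bound of \cite{DYFQ} in a corrected form. The proof has two ingredients. First, identity (\ref{swap}) handles the labeled pairs with no binomial estimate, concentration inequality, convexity lemma or case distinction. Second, identity (\ref{gauss}) handles the unlabeled pairs with only Bernstein's inequality and a net of the sphere.

The proof uses nothing about $a$ except that it is a fixed function with values in $[0,1]$. It therefore applies to weights fitted on an independent sample, if $e_u$ and (II) refer to the same weights. We do not decide whether (\ref{printed}) holds for the values of $(s,\epsilon)$ covered by neither Corollary \ref{cor} nor Proposition \ref{sharp}(a), and we do not address Theorem 3 of \cite{DYFQ}. One direction for future work is a bound for adaptively chosen, overlapping pairs, which by Proposition \ref{sharp}(b) must take a different form.

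\section*{Supplementary Materials}

\subsection*{S.1 Labeled pairs}

\begin{lemma}\label{lab}
Under (I), for every fixed nonempty $\mathcal H\subset\mathcal C$,
\[
P\{\exists h\in\mathcal H:\ \hat e(h)\le s,\ e(h)>q\}\le S_F^{\mathcal H}(2n_l)\exp\{-n_lI(s,\epsilon)\}.
\]
\end{lemma}

\begin{proof}
Draw $n_l$ fresh pairs from $F$. Let $b_i(h)$ and $b_i'(h)$ indicate an error of $h$ on the $i$th training pair and the $i$th fresh pair. With $u$ the maximizer defining $I$, put
\[
W=\max_{h\in\mathcal H}\prod_{i=1}^{n_l}\{1-ub_i(h)\}\{1+ub_i'(h)\}.
\]
Exchanging the $i$th training and fresh pairs with probability $1/2$, independently over $i$, preserves the joint law. Given the $2n_l$ pairs, bound the maximum by the sum over the different labelings. By (\ref{swap}), each term has mean at most one over the exchanges. Hence $EW\le S_F^{\mathcal H}(2n_l)$.

If the training pairs admit an $h$ with $\hat e(h)\le s$ and $e(h)>q$, then independence of the fresh pairs gives
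\[
E(W\mid\text{training pairs})\ge(1-u)^{n_l\hat e(h)}\{1+ue(h)\}^{n_l}\ge\exp\{n_lI(s,\epsilon)\}.
\]
Markov's inequality completes the proof.
\end{proof}

\subsection*{S.2 Unlabeled pairs}

We use two textbook facts \cite[Sections 2.8 and 4.2]{Ver}. For $0<\eta\le1$, the unit sphere of $\mathbb R^p$ has an $\eta$-net with at most $(3/\eta)^p$ points. If $X\ge0$ and $Ee^{X/\kappa}\le2$, then by Bernstein's inequality the mean of $m$ independent copies of $X$ differs from $EX$ by more than $\eta\le\kappa$ with probability at most $2\exp(-cm\eta^2/\kappa^2)$, where $c>0$ is absolute.

\begin{lemma}\label{unl}
Under (I), (II) and (\ref{nu}), with probability at least $1-\delta/2$, every $h_A$ with $\hat e_u(h_A)\le t+\epsilon$ belongs to $\mathcal C_\chi(t+2\epsilon)$.
\end{lemma}

\begin{proof}
Restrict to the span of the support of $\bm z$, and choose coordinates in which $E\bm z\bm z^\top$ is the identity. Then $e_u(h_A)\le E\|\bm z\|_A^2=\tr A$. Thus (II) applies to $A=\bm v\bm v^\top$ for every unit vector $\bm v$. Define
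\[
Q_1(\bm v)=E(1-a)|\bm v^\top\bm z|,\qquad Q_2(\bm v)=Ea(\bm v^\top\bm z)^2,
\]
and let $\hat Q_1,\hat Q_2$ be the corresponding averages over the unlabeled pairs. For unit $\bm v$, both integrands are at most $1+(\bm v^\top\bm z)^2$, so Bernstein's inequality applies with $\kappa=3R^2$. Put $\eta=\epsilon/(25R^2)$. Except with probability
\[
4(3/\eta)^p\exp\{-cn_u\eta^2/(9R^4)\}\le\delta/2,
\]
we have $|\hat Q_k-Q_k|\le\eta$ on an $\eta$-net of the sphere for $k=1,2$. The displayed inequality follows from (\ref{nu}) when $C_R$ is large enough. We work on this event.

Both $Q_k^{1/k}$ and $\hat Q_k^{1/k}$ are seminorms. The first is at most $1$ on the sphere. The maximum $M$ of the second on the sphere satisfies $M\le1+\eta+\eta M$, so $M\le2$. On the sphere, $Q_k$ is therefore $2$-Lipschitz and $\hat Q_k$ is $8$-Lipschitz. By homogeneity,
\[
|\hat Q_k(\bm v)-Q_k(\bm v)|\le11\eta|\bm v|^k\qquad\text{for all }\bm v .
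\]
Substitute $\bm v=\bm g\sim\mathcal N(0,A)$ and average. By (\ref{gauss}), for every $A\succeq0$,
\begin{equation}\label{dev}
|\hat e_u(h_A)-e_u(h_A)|\le11\eta\Big(\tr A+\sqrt{(\pi/2)\tr A}\Big).
\end{equation}

Now suppose $e_u(h_A)>t+2\epsilon$. By continuity, some $\lambda\in(0,1)$ gives $e_u(h_{\lambda A})=t+2\epsilon$. Condition (II) and Jensen's inequality give $\tr(\lambda A)\le R^2$, so the right side of (\ref{dev}) at $\lambda A$ is less than $25\eta R^2=\epsilon$. Since $\sqrt\lambda\ge\lambda$, we also have $\chi_{\lambda A}\le\lambda\chi_A$. Hence
\[
\lambda\hat e_u(h_A)\ge\hat e_u(h_{\lambda A})>t+\epsilon>0,
\]
and so $\hat e_u(h_A)>t+\epsilon$.
\end{proof}

\subsection*{S.3 Proofs of Theorem \ref{main} and Corollary \ref{cor}}

On the event of Lemma \ref{unl}, any classifier that causes a failure lies in $\mathcal C_\chi(t+2\epsilon)$. Lemma \ref{lab} for this class gives the theorem.

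For the corollary we may assume $\delta<1$. If $I\ge\epsilon/2$, the theorem bounds the failure probability by $\delta/8+\delta/2$. Taking $u=\epsilon/q$ in the definition of $I$ gives
\[
I\ge\log(1+\epsilon)-s\log(1+\epsilon/s).
\]
The subtracted term increases with $s$, so for $s\le\epsilon/15$ we obtain $I\ge\epsilon\log2-(\epsilon/15)\log16>\epsilon/2$. For general $s$, the denominator in (\ref{I}) is at most $2q$, so $I\ge\epsilon^2/(4q)$. \qed

\subsection*{S.4 Condition (II) for Gaussian mixtures}

Let the clusters be $\mathcal N(\bm\mu_k,\Gamma)$ with $\Gamma$ nonsingular. Put $\Delta=\max_{j,k}\|\bm\mu_j-\bm\mu_k\|_{\Gamma^{-1}}$ and $\tau=\tr(A\Gamma)$. Two instances share a cluster with probability at least $1/K$, and $\|\bm\mu_j-\bm\mu_k\|_A^2\le\Delta^2\tau$. Hence
\[
e_u(h_A)\ge2\tau/K-\sqrt{(2+\Delta^2)\tau},
\]
so $e_u(h_A)\le t+2$ bounds $\tau$ in terms of $K$, $\Delta$ and $t$. Given the two memberships, $\|\bm z\|_A^2\le2\Delta^2\tau+4\tau Y$, where $Y$ is a convex combination of squared standard normal variables. For $R^2>8\tau$, Jensen's inequality gives
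\[
E\exp(\|\bm z\|_A^2/R^2)\le\exp(2\Delta^2\tau/R^2)\,(1-8\tau/R^2)^{-1/2},
\]
which is at most $2$ for large $R$.

\subsection*{S.5 Proof of Proposition \ref{sharp}}

For (a) and (b), let $p=1$, with two clusters uniform on $[0,1]$ and $[3,4]$. The data are bounded and $e_u(h_A)\to\infty$ as $A\to\infty$, so (II) holds. The classifiers are thresholds, so $S\le2n_l+1$. The classifier $h_0$ declares every pair similar and has $\hat e_u(h_0)=0$ for any weights. By choosing the cluster masses, we can give $e(h_0)$ any value in $(0,1/2]$.

(a) Choose $e(h_0)=q'>q$ with $D(s,q')<\epsilon/2$. By Stirling's formula,
\[
P(\text{failure})\ge P\{\mathrm{Bin}(n_l,q')=\lfloor sn_l\rfloor\}=\exp\{-n_lD(s,q')+o(n_l)\},
\]
which exceeds $\delta$ for large $n_l$. If $s\ge2\epsilon$, the denominator in (\ref{D}) exceeds $s/2$, so $D(s,q)<\epsilon^2/s\le\epsilon/2$.

(b) Take equal masses and $\epsilon<1/2$, and label all $n_l=N(N-1)/2$ pairs among $N$ instances. With probability at least $2^{-N}$, these instances lie in one cluster. Then $\hat e(h_0)=0$ while $e(h_0)=1/2$. For large $N$ we have $\delta<2^{-N}$.

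(c) Let the first cluster be uniform on the basis vectors $\bm e_1,\ldots,\bm e_p$. Let the second have mass $\theta$ and be uniform on $\pm L\bm e_1,\ldots,\pm L\bm e_p$, with $L\ge2$. Choose $\theta>0$ so that $4n_l4^{n_l}\theta\le1$ and $2(n_l+n_u)\theta\le1/2$.

Write $w=L\sqrt{\tr A}$. Every pair has $\|\bm z\|_A\le2w$, and the pairs within the second cluster give $e_u(h_A)\ge2\theta^2w^2/p-2w$. Thus $e_u(h_A)\le t+2$ forces $w\le w_0$, where $w_0$ does not depend on $L$. In particular, (II) holds. Taking $L>2w_0$, every such metric declares all pairs within the first cluster similar. Therefore $S\le1+4n_l\theta\,4^{n_l}\le2$, and $8e^{-5}\le\delta\le16e^{-5}<1/8$.

With probability at least $1/2$, all sampled instances lie in the first cluster. In that case, let $A$ be diagonal, with $A_{ii}=0$ if $\bm e_i$ occurs in a labeled pair and $A_{ii}=2$ otherwise. Then $\hat e(h_A)=0$ and $\hat e_u(h_A)\le4$. At least $p/2$ diagonal entries equal $2$, so
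\[
e(h_A)\ge\tfrac12(1-\theta)^2(1-1/p)>\epsilon .
\]
Hence $P(\text{failure})\ge1/2>\delta$.

The weights $w_{ij}$ of \cite{DYFQ} vanish unless both instances have been queried, because an unqueried instance receives uniform membership probabilities. Our $A$ puts all queried instances at distance zero. With those weights, $\hat e_u(h_A)=0$ whatever the unlabeled data are, so $\theta$ can be chosen independently of $n_u$. \qed

\subsection*{S.6 Proof of Proposition \ref{active}}

Let $n=2\beta+2$. Let $x_1$ and $x_2$ be the instances outside the neighborhoods, drawn from $\mathcal N(1,1)$ and $\mathcal N(-1,1)$ respectively. The event $x_1\in[0,1]$, $x_2\in[2,3]$ has a fixed positive probability. With probability tending to one, all instances lie in $[-\log n,\log n]$ and the neighborhood means are within $\beta^{-1/3}$ of $1$ and $-1$. We work on both events.

Name the two clusters of a partition so that the number $k$ of misplaced neighborhood instances is at most $\beta$. For every posterior under consideration, the partition has $V\ge k(2\beta-k)\ge k\beta$. It differs from the true partition in at most $k+2$ instances, so the two sums of squares differ by at most $4(k+2)\log^2n$. Relative to the true likelihood, the total weight of the partitions with $k\ge1$ is therefore at most
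\[
\sum_{k\ge1}4n^k\exp\{2(k+2)\log^2n-k\beta\}=O(e^{-\beta/2}).
\]

The four partitions with $k=0$ differ only in the placement of $x_1$ and $x_2$. Adding $x$ to a group of $m$ instances with mean $\nu$ raises its sum of squares by $m(x-\nu)^2/(m+1)$. In the limit, their likelihoods thus describe independent placements, with $x$ joining the first cluster with probability $\varphi(x)=1/(1+e^{-2x})$. A placement that contradicts an actual or hypothetical answer has $V\ge2\beta$. All log-probabilities are $O(n^2)$, so exponentially small masses contribute $o(1)$ to every entropy and divergence.

In the limit, then, $\rho_*$ is the point mass at the truth, and querying one instance leaves only the other placement uncertain. Since $1/2\le\varphi(x_1)\le\varphi(1)<\varphi(2)\le\varphi(x_2)$, the active rule queries $x_1$ for large $\beta$. Its divergence is $-\log\{1-\varphi(x_2)\}+o(1)\ge4+o(1)$. With probability $1/2$ the random rule queries $x_2$, and its divergence is then $-\log\varphi(x_1)+o(1)\le\log2+o(1)$. \qed

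{\footnotesize
\begin{thebibliography}{9}
\bibitem{DYFQ} Y. Deng, Y. Yuan, H. Fu and A. Qu. Query-augmented active metric learning. \textit{Journal of the American Statistical Association}, 118:1862--1875, 2023. arXiv:2111.04871.
\bibitem{BB} M.-F. Balcan and A. Blum. A discriminative model for semi-supervised learning. \textit{Journal of the ACM}, 57(3), 2010.
\bibitem{VC} V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \textit{Theory of Probability and Its Applications}, 16:264--280, 1971.
\bibitem{AS} M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. \textit{Discrete Applied Mathematics}, 47:207--217, 1993.
\bibitem{Cat} O. Catoni. \textit{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. IMS Lecture Notes--Monograph Series 56, 2007.
\bibitem{SZ} T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. In \textit{Conference on Learning Theory}, 2020.
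\bibitem{LLM} J.-S. Leboeuf, F. LeBlanc and M. Marchand. Improving generalization bounds for VC classes using the hypergeometric tail inversion. arXiv:2111.00062, 2021.
\bibitem{Por} F. Portier. A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719, 2026.
\bibitem{Ver} R. Vershynin. \textit{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}
}
\end{document}
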